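# Rough depth contours of log-concave distributions retrieve probabilities up to a sharp quadratic error

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62H05; secondary 52A40, 60E15

*Keywords:* Halfspace depth; Depth contour; Rough point; Log-concave distribution; Floating body

## Abstract

For a distribution with a density, a halfspace tangent to the $p$-th Tukey depth contour at a smooth point has probability $p$. We ask how much more it can have at a rough point. Suppose that the density on $\mathbb R^d$ is log-concave, or more generally equals $V^{-(d+1)}$ with $V$ convex, and that $p$ is below the maximal depth. We prove that every tangent halfspace has probability at most $p+\frac{d-1}{2d}p^2+Cp^{13/6}$, where $C$ is an absolute constant. The simplex shows that the coefficient $\frac{d-1}{2d}$ is optimal in every dimension. In the plane we find the exact worst case for every $p<4/9$. The exponent $d+1$ cannot be lowered. For arbitrary densities with convex support the best constant multiple of $p$ is $dp$, so the published bound $2p$ fails for $d\ge3$.

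## 1. Introduction

The contours of Tukey's depth [18] serve as multivariate quantiles, and their probabilistic meaning comes from their tangent halfspaces. Kong and Zuo [11] showed that, when hyperplanes carry no mass, a halfspace tangent to the $p$-th contour at a smooth point has probability exactly $p$. They deduced that smooth contours characterize a distribution with contiguous support. Rough points are common, however [17], and in their presence the characterization can fail [14]. For rough points, the retrieval theorem of [11], also stated by Kong and Mizera [10], places the probability between $p$ and $2p$. The proof in [11] is written out for the plane.

We determine how far this retrieval theorem can be improved. Without a shape assumption, the constant $2$ has to be replaced by the dimension. For log-concave distributions, and for a larger class that includes the Cauchy distribution, the worst probability is
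$$p+\frac{d-1}{2d}\,p^2+O(p^{13/6})$$
as $p\to0$, uniformly in the dimension $d$. No symmetry or smoothness is assumed. The best earlier bound that we know for general log-concave distributions is $(e-1)p$, which follows from the work of Huang, Slomka and Werner [8]. Our proof combines a maximum principle with Ball's convexity theorem [2], and reduces the problem to two estimates in at most three dimensions.

## 2. Definitions and notation

Let $X$ be a random vector in $\mathbb R^d$ whose distribution $P$ has a density. The *Tukey depth* of a point $x$ is
$$\mathrm{HD}(x)=\min_{u\in\mathbb S^{d-1}}\Pr[u^TX\ge u^Tx].$$
This function is continuous, and its maximum $p^*$ satisfies $1/(d+1)\le p^*\le1/2$; see [6,15]. For $0<p<p^*$, the $p$-th *depth contour* $D(p)=\{x:\mathrm{HD}(x)\ge p\}$ is a convex body. In convex geometry it is known as a convex floating body [15].

A closed halfspace $H$ is *tangent* to $D(p)$ at $y\in\partial D(p)$ if it contains $y$ and misses the interior of $D(p)$. Both $H$ and the opposite closed halfspace contain $y$, so
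$$p\le P(H)\le1-p. \tag{1}$$
The outer normals of $D(p)$ at $y$ form a convex cone. We call its dimension $k\in\{1,\dots,d\}$ the *order* of $y$. Smooth points have order one, and all other boundary points are *rough*.

Let $\mathcal C_d$ be the class of distributions with a density $V^{-(d+1)}$, where $V:\mathbb R^d\to(0,\infty]$ is convex. These are the $(-1)$-concave distributions of Borell [5]. The class contains every log-concave density, hence the uniform distribution on every convex body. It also contains the multivariate $t$ distributions with at least one degree of freedom, and it is closed under conditioning on convex sets of positive probability.

We write $|\cdot|$ for Lebesgue measure, $a_\pm=\max(\pm a,0)$, and $\gamma_k=(k/(k+1))^k$.

## 3. Retrieval theorem and sharpness theorem

The main result is part (a) of the following theorem.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $P\in\mathcal C_d$ and $0<p<p^*$, and let $H$ be tangent to $D(p)$ at a point of order $k$. Then*

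(a) $\displaystyle p\le P(H)\le p+\frac{k-1}{2k}\,p^2+Cp^{13/6}$;

(b) $P(H)\le p+\frac14\big(1-\sqrt{1-2p}\big)^2$ *if $k\le2$;*

(c) $P(H)\le\big((1+1/k)^k-1\big)p$.

For centrally symmetric distributions in $\mathcal C_d$, every tangent halfspace has probability exactly $p$. This is due to Meyer and Reisner [13] for convex bodies and to Bobkov [4] in general. Part (a) measures how much of that statement survives without symmetry. Part (c) shows that the bound $2p$ is valid on $\mathcal C_d$ in all dimensions. It is a modest refinement of the bound $(e-1)p$ for log-concave distributions, which is contained in the proof of Theorem 1.1 of [8], and it uses the same idea.

The next theorem shows that the constants and the hypothesis are the right ones.

**Theorem 3.2.** *Let $d\ge2$.*

(a) *Let $P$ be uniform on a simplex, let $0<\lambda<1/(d+1)$, and put $p=d\lambda(1-\lambda)^{d-1}$. Then $p<p^*$, and some halfspace $H$ tangent to $D(p)$ satisfies*
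$$P(H)\ge1-(1-\lambda)^d=p+\frac{d-1}{2d}\,p^2+O(p^3), \tag{2}$$
*with an absolute implied constant.*

(b) *For every $\alpha\in(0,1)$ there is a density $V^{-(d+\alpha)}$, with $V$ convex, whose contours $D(p)$ have tangent halfspaces $H_p$ with $\liminf_{p\to0}P(H_p)/p>1$.*

(c) *If $P$ has a density and convex support, $0<p<p^*$, and $H$ is tangent to $D(p)$ at a point of order $k$, then $P(H)\le kp$. For every $p<1/(d+1)$, mixtures of normal distributions give values of $P(H)$ arbitrarily close to $dp$.*

By part (a), the coefficient of $p^2$ in Theorem 3.1(a) is optimal for $k=d$. The triangle attains the bound of Theorem 3.1(b) for every $p<4/9$. Letting $\lambda\to1/(d+1)$ shows that the constant in Theorem 3.1(c) is also optimal for $k=d$.

Part (b) shows that tails any heavier than those of the Cauchy distribution can make the error linear in $p$. The upper bound in part (c) is familiar for caps of convex bodies [3]. The example in part (c) contradicts the bound $2p$ of [11, Theorem 3.1] when $d\ge3$. The characterization theorem of [11] uses only smooth points and is not affected.

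Theorem 3.1 can also be read as a statement about quantiles. For $u\ne0$, define $Q(p,u)$ by $\Pr[u^TX\ge Q(p,u)]=p$, and put $Q(p,0)=0$.

**Corollary 3.1.** *Let $P\in\mathcal C_d$ and $0<p<p^*$, and suppose that $p'=p+\frac12p^2+Cp^{13/6}<1$. Then, for any number of vectors $u_1,\dots,u_n$,*
$$Q(p',u_1+\dots+u_n)\le Q(p,u_1)+\dots+Q(p,u_n).$$

Indeed, Theorem 3.1(a) places the support function of $D(p)$ between $Q(p',\cdot)$ and $Q(p,\cdot)$, and support functions are subadditive. Thus value-at-risk is subadditive on $\mathcal C_d$ up to a quadratic change of level.

We conjecture that $1-(1-\lambda)^d$ is the exact worst case over $\mathcal C_d$ throughout the range of Theorem 3.2(a). The theorems above prove this for $d=2$. For $d\ge3$ they prove it only to second order as $\lambda\to0$ and in the limit $\lambda\to1/(d+1)$. We do not claim that the exponent $13/6$ is optimal.

## Appendix. Proofs of the theorems

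### A.1. Reduction to log-concave vectors

We use three known results.

**(P)** Marginals and convolutions of log-concave densities are log-concave [16].

**(G)** A closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$ [12, Lemma 5.4]. For the uniform distribution on a convex body in $\mathbb R^k$, it has probability at least $\gamma_k$ [7].

**(B)** If $g$ is integrable and log-concave on $\mathbb R^m$, $g(0)>0$ and $r\ge1$, then
$$N_r(x)=\Big(r\int_0^\infty t^{r-1}g(tx)\,dt\Big)^{-1/r}$$
is subadditive. This is Ball's theorem [2]; see [9] for the statement without evenness.

If $g$ in (B) is a probability density that is positive near the origin, then $L=\{N_m\le1\}$ is a convex body with the origin in its interior. We call it the *Ball body* of $g$. Integration in polar coordinates gives
$$|L\cap\Gamma|=\int_\Gamma g,\qquad \int_{L\cap E}\varphi=\int_E\varphi g. \tag{3}$$
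Here $\Gamma$ is any Borel cone with apex $0$, $E$ is any hyperplane through $0$, and $\varphi$ is continuous and positively homogeneous of degree one. Such bodies were used for the symmetric case in [4].

The first lemma is a variant of the ray basis argument of [17].

**Lemma A.1.** *Let $P$ have a density and convex support, let $0<p<p^*$, and let $0\in\partial D(p)$ have order $k$. Every nonzero outer normal of $D(p)$ at $0$ is a positive combination of at most $k$ linearly independent vectors $u_i$ with $\Pr[u_i^TX\ge0]=p$.*

*Proof.* By continuity, $\mathrm{HD}(0)=p$. Let $M$ be the compact set of unit vectors $u$ with $\Pr[u^TX\ge0]=p$. If $u\in M$ and $u^Tx>0$, then the slab $\{z:0<u^Tz<u^Tx\}$ has positive probability, because the support is convex. Hence $\mathrm{HD}(x)<p$, and $M$ consists of outer normals. An interior point $x_0$ of $D(p)$ then satisfies $u^Tx_0<0$ on $M$. In particular, the convex cone generated by $M$ is closed.

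Suppose that $u^Tv<0$ for all $u\in M$. Then $\varepsilon v\in D(p)$ for small $\varepsilon>0$. Indeed, a direction with $u^Tv<0$ gives probability at least $p$ at $\varepsilon v$. The other directions form a compact set on which $\Pr[u^TX\ge0]>p$, and continuity applies there.

Every outer normal therefore has a nonpositive inner product with all such $v$. These $v$ are dense in the polar cone of $M$, as one sees by adding small multiples of $x_0$. By the bipolar theorem, the normal cone is generated by $M$. Carathéodory's theorem completes the proof. ∎

Now consider the setting of Theorem 3.1, with the point of tangency at the origin. Give $(T,X)$ the joint density $t^de^{-tV(x)}/d!$ for $t>0$. Its $X$-marginal is $P$. The pair $(T,TX)$ has density $e^{-tV(z/t)}/d!$, which is log-concave because $tV(z/t)$ is convex in $(t,z)$.

Take $u_i$ from Lemma A.1 and put $Z_i=u_i^T(TX)$. By (P), the vector $Z$ has a log-concave density. Since $T>0$,
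$$\Pr[Z_i\ge0]=p,\qquad P(H)=\Pr[w^TZ\ge0] \tag{4}$$
for some $w$ with positive coordinates. Also, every closed halfspace through the origin has $Z$-probability at least $p$. The origin is therefore interior to the support of $Z$, and the Ball body is defined. The bounds in Theorem 3.1(a) and (c) increase with $k$, so we may take $k$ to be the dimension of $Z$.

### A.2. Two estimates

The first estimate bounds the concavity of the probability of a rotating halfplane.

**Lemma A.2.** *Let $(W,Y)$ have a positive log-concave Schwartz density $g$ on $\mathbb R^2$, with $\mathbb EY=0$ and $q=\Pr[W\ge0]<1/e$. Put $G(s)=\Pr[W+sY\ge0]$ and $A=\int|y|\,g(0,y)\,dy$. Then*
$$-G''(0)\le\frac{2A^2}{1-q}+\frac{2A\,|G'(0)|}{1/e-q}.$$

*Proof.* Let $L$ be the Ball body of $g$, with coordinates $(t,y)$. It has area one and a smooth boundary. The line $t+sy=0$ meets $\partial L$ at two points, with ordinates $a(s)>0$ and $-b(s)<0$. Write $a=a(0)$ and $b=b(0)$. By (3),
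$$G'(s)=\tfrac12\big(a(s)^2-b(s)^2\big),\qquad A=\tfrac12(a^2+b^2).$$
Replacing $Y$ by $-Y$ if necessary, assume $a\ge b$. The tangent lines at $(0,a)$ and $(0,-b)$ give
$$L\subset\{-b-\beta t\le y\le a+\alpha t\}$$
for some real $\alpha,\beta$. Then $a'(0)=-\alpha a$ and $b'(0)=\beta b$, so
$$-G''(0)=\alpha a^2+\beta b^2=(\alpha+\beta)b^2+2\alpha|G'(0)|. \tag{5}$$

If $\alpha+\beta>0$, the set $L\cap\{t\le0\}$ lies in a triangle of area $(a+b)^2/(2(\alpha+\beta))\le2A/(\alpha+\beta)$. This set has area $1-q$, so $\alpha+\beta\le2A/(1-q)$.

If $\alpha>0$, the set $L\cap\{t\le0,\ y\ge0\}$ lies in a triangle of area $a^2/(2\alpha)\le A/\alpha$. By (3) and (G), this set has area at least $1/e-q$, so $\alpha\le A/(1/e-q)$.

Both bounds are trivial in the remaining cases. Insert them in (5), together with $b^2\le A$. ∎

The second estimate concerns two nearly nonnegative concave functions. It gains a factor of two over the triangle inequality, and this gain is what makes the coefficient sharp.

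**Lemma A.3.** *Let $\psi_1,\psi_2$ be continuous and concave on a convex body $B$. Suppose that $0<\varepsilon<1$, $\int_B(\psi_i)_+\le m$ and $\int_B(\psi_i)_-\le\varepsilon^2m$ for $i=1,2$. Then*
$$\int_B|\psi_1-\psi_2|\le(1+5\varepsilon)m.$$

*Proof.* By the Brunn–Minkowski inequality, the function
$$g(s_1,s_2)=|\{x\in B:\psi_1(x)\ge s_1,\ \psi_2(x)\ge s_2\}|$$
is log-concave. Let $I_1,I_2,I$ be the integrals $\int_0^\infty g(rv)\,dr$ for $v=(1,-\varepsilon)$, $(-\varepsilon,1)$ and $(1,1)$, respectively. With $m_i=\int_B(\psi_i)_+$, we have
$$I=\int_B\min\big((\psi_1)_+,(\psi_2)_+\big),\qquad m_i-\varepsilon m\le I_i\le m_i.$$
For example, $m_1-I_1\le\int_0^\infty|\{\psi_2<-\varepsilon r\}|\,dr\le\varepsilon m$.

Put $J=I_1I_2/(I_1+I_2)$, with $J=0$ if $I_1I_2=0$. We claim that $I\ge(1-\varepsilon)J$. We may assume $I_1,I_2>0$. By log-concavity, $g$ is then positive somewhere on the positive diagonal, and so $g(0)>0$ by monotonicity. Restricting $g$ to a large disc makes it integrable and leaves the three integrals unchanged. Since $(1,-\varepsilon)+(-\varepsilon,1)=(1-\varepsilon)(1,1)$, the claim follows from (B) with $r=1$.

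Finally, $I_1+I_2-2J\le\max(I_1,I_2)\le m$ and $J\le m/2$. Hence
$$\int_B|\psi_1-\psi_2|\le m_1+m_2-2I+2\varepsilon^2m\le(I_1+I_2-2J)+2\varepsilon J+2\varepsilon m+2\varepsilon^2m\le(1+5\varepsilon)m.\qquad∎$$

### A.3. Proof of Theorem 3.1(a)

In view of (1) and (4), it suffices to prove the following.

**Proposition A.4.** *Let $Z$ have a log-concave density on $\mathbb R^k$, with $\Pr[Z_i\ge0]\le p$ for all $i$. Let $\Sigma=\{w:w_i\ge0,\ \sum w_i=1\}$. Then, for an absolute constant $C$ and all $w\in\Sigma$,*
$$F(w):=\Pr[w^TZ\ge0]\le p+\frac{k-1}{2k}\,p^2+Cp^{13/6}.$$

*Proof.* By enlarging $C$, we may assume that $p$ is below any given absolute constant. Conditioning $Z$ on a large ball and adding a small independent normal vector changes its law arbitrarily little in total variation. Since the bound is continuous in $p$, we may assume that the density of $Z$ is a positive Schwartz function. The same then holds for its marginals.

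By (G), $\mathbb EZ_i<0$. Rescaling the coordinates merely reparametrizes the family of halfspaces, so we assume $\mathbb EZ_i=-1$ for all $i$.

We first note the crude bound
$$F(w)\le ep\qquad(w\in\Sigma). \tag{6}$$
The conditional mean of $Z$ given $w^TZ\ge0$ has a nonnegative coordinate, say the $i$-th. Applying (G) to the conditional law gives $\Pr[Z_i\ge0]\ge F(w)/e$, which proves (6).

*Step 1: a maximum principle.* For $\kappa\in[1/2,1]$, consider
$$\Psi(w)=F(w)+\kappa p^2\|w\|^2,$$
with the Euclidean norm. We will show that, if $\Psi$ has a maximizer on $\Sigma$ that is not a vertex, then
$$\kappa\le\tfrac12+C_0p^{1/6}, \tag{7}$$
where $C_0>0$ is absolute.

This proves the proposition. Indeed, for $\kappa=\frac12+2C_0p^{1/6}$ the maximum is then attained at a vertex. Since $\|w\|^2\ge1/k$, we obtain
$$F(w)\le p+\kappa p^2(1-\|w\|^2)\le p+\frac{k-1}{k}\,\kappa p^2.$$
The idea of forcing a maximum to a vertex by convexity along the directions $e_i-e_j$ is borrowed from pipage rounding [1].

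Let $w$ be a maximizer with, say, $w_1,w_2>0$. Put
$$W=w^TZ,\qquad Y_i=Z_i-W,\qquad Y=Z_1-Z_2,\qquad q=F(w),\qquad p_i=F(e_i).$$
From $\Psi(w)\ge\Psi(e_i)$ and (6) we get
$$p_i\le q\le ep. \tag{8}$$
We can move from $w$ in both senses along $e_1-w$, $e_2-w$ and $e_1-e_2$ without leaving $\Sigma$. With $G(s)=\Pr[W+sY\ge0]$, the first and second derivative tests give
$$\Big|\frac{d}{ds}\Pr[W+sY_i\ge0]\Big|_{s=0}\le2p^2\quad(i=1,2),\qquad |G'(0)|\le2p^2,\qquad -G''(0)\ge4\kappa p^2. \tag{9}$$
Since $\mathbb EY=0$, Lemma A.2 applies to $(W,Y)$. The next two steps bound its quantity $A$.

*Step 2: a convex body with thin caps.* Let $\eta=(\eta_1,\dots,\eta_n)$ be a basis of the linear span of $Y_1,Y_2$, so that $n\in\{1,2\}$. Write $Y_i=\ell_i(\eta)$ with $\ell_i$ linear. The vector $(W,\eta)$ has mean $(-1,0)$ and a log-concave density $g$ on $\mathbb R^{n+1}$.

Let $L$ be its Ball body, with coordinates $(t,x)$, and let $B=\{x:(0,x)\in L\}$. The first derivative in (9) equals $\int\ell_i(x)g(0,x)\,dx$. Thus (3) gives
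$$\Big|\int_B\ell_i\Big|\le2p^2,\qquad A=\int_B|\ell_1-\ell_2|. \tag{10}$$

Let $D$ be the set of points of depth at least $e^{-2}$ for the uniform distribution on $L$. It is compact, convex and, by (G), nonempty. We claim that it meets the ray $\{(-\rho,0):\rho\ge0\}$.

Otherwise, some closed halfspace $H'$ contains the ray and misses $D$. It contains a halfspace $\{\Lambda\ge0\}$, where $\Lambda$ is linear and $\Lambda(-1,0)\ge0$. By (3) and (G), $|L\cap H'|\ge\Pr[\Lambda(W,\eta)\ge0]\ge1/e$. By (G) again, the centroid of $L\cap H'$ has depth at least $e^{-2}$ in $L$. It then lies in $D\cap H'$, a contradiction.

Fix $o=(-\rho,0)\in D$. This point is interior to $L$, and $\rho>0$ because $q<e^{-2}$.

Let $\Lambda$ be any of the three functionals $t$, $t+\ell_1(x)$, $t+\ell_2(x)$, and write $\max_L\Lambda=\rho\theta$. Consider the homothety with ratio $\theta/(1+\theta)$ centered at a point of $L$ where the maximum is attained. It maps $L\cap\{\Lambda\ge-\rho\}$ into $L\cap\{\Lambda\ge0\}$. The first set has volume at least $e^{-2}$, because $\Lambda(o)=-\rho$. The second has volume at most $ep$, by (3) and (8). Since $n+1\le3$, it follows that $(\theta/(1+\theta))^3\le e^3p$. For small $p$ we conclude that
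$$t\le\rho h\quad\text{and}\quad t+\ell_i(x)\le\rho h\quad\text{on }L,\qquad\text{where }h=2ep^{1/3}. \tag{11}$$

*Step 3: sending $o$ to infinity.* On $\{t>-\rho\}$, use the coordinates $(\tau,\xi)$, $\tau<\rho$, defined by
$$(t,x)=\frac{(\tau,\xi)}{1-\tau/\rho},\qquad dt\,dx=(1-\tau/\rho)^{-n-2}\,d\tau\,d\xi.$$
This substitution fixes the hyperplane $t=0$ pointwise and preserves the sign of every linear functional.

Let $N$ be the gauge of $L-o$. Since $(t,x)-o=(\rho,\xi)/(1-\tau/\rho)$, the set $L\cap\{t>-\rho\}$ becomes
$$\{\tau\le\phi(\xi)\},\qquad \phi(\xi)=\rho\big(1-N(\rho,\xi)\big).$$
The function $\phi$ is concave, and $B=\{\phi\ge0\}$. By (11), $\phi\le\rho h$ and $\ell_i\le\rho h$ on $B$.

The cap $L\cap\{t\ge0\}$ has volume $q$ and becomes $\{\xi\in B,\ 0\le\tau\le\phi\}$. The cap $L\cap\{t+\ell_i\ge0\}$ has volume $p_i$ and contains the set corresponding to $\{\xi\in B,\ -\ell_i\le\tau\le\phi\}$. On both regions $|\tau|\le\rho h$. With $\psi_i=\phi+\ell_i$, bounding the Jacobian gives
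$$\int_B\phi\ge(1-h)^4q,\qquad \int_B(\psi_i)_+\le(1+h)^4p_i.$$
Together with (8) and (10), this yields
$$\int_B(\psi_i)_-=\int_B(\psi_i)_+-\int_B\phi-\int_B\ell_i\le\big((1+h)^4-(1-h)^4\big)p+2p^2=O(p^{4/3}).$$

Apply Lemma A.3 with $m=(1+h)^4p$ and $\varepsilon=O(p^{1/6})$. Since $\psi_1-\psi_2=\ell_1-\ell_2$, we obtain
$$A\le\big(1+O(p^{1/6})\big)p.$$

*Step 4: conclusion.* Lemma A.2, (8) and (9) now give
$$4\kappa p^2\le-G''(0)\le2p^2\big(1+O(p^{1/6})\big)+O(p^3).$$
All implied constants are absolute, and in particular independent of $k$ and of $\kappa\in[1/2,1]$. This is (7). ∎

### A.4. Proof of Theorem 3.1(b) and (c)

Let $L$ be the Ball body of the vector $Z$ in (4), and put $H_i=\{z_i\ge0\}$.

(b) If $Z$ is one-dimensional, then $P(H)=p$. Otherwise, choose $w\ge0$, $w\neq0$, to maximize $q=|L\cap\{w^Tz\ge0\}|$. We may assume $q>p$, so that $w_1,w_2>0$. Put $H_0=\{w^Tz\le0\}$.

Among halfplanes bounded by a line through the origin, $H_1$ and $H_2$ minimize the area cut from $L$, and $H_0$ does so locally. The formula for $G'$ in Lemma A.2 holds for any planar convex body with the origin in its interior. It shows that the origin bisects each of the three chords $L\cap\partial H_i$. Their endpoints therefore span a centrally symmetric hexagon $K$ inscribed in $L$.

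For $\{i,j,l\}=\{0,1,2\}$, let $S_i$ be the sector outside $H_j\cup H_l$. Up to boundaries, $-S_i=H_j\cap H_l$. Inclusion–exclusion gives
$$\delta_i:=|L\cap S_i|-|L\cap(-S_i)|=1-|L\cap H_j|-|L\cap H_l|.$$
Thus $\delta_0=1-2p$ and $\delta_1=\delta_2=q-p$, and all three are positive. Since $K$ is symmetric, the area $a_i=|(L\setminus K)\cap S_i|$ is at least $\delta_i$.

Let $v_i$ be the edge vector of $K$ in $S_i$. Its two neighboring edges are parallel to $v_j$ and $v_l$. It is collinear with neither of them, since otherwise it would lie in $\partial L$ and $a_i$ would vanish. Hence the numbers $x_i=|\det(v_j,v_l)|$ are positive, and $|K|=x_0+x_1+x_2$.

By convexity, $(L\setminus K)\cap S_i$ lies in the triangle bounded by the edge $v_i$ and the extensions of its two neighbors. This triangle has area $x_jx_l/(2x_i)$. It follows that $2\sqrt{a_ja_l}\le x_i$, and so
$$1=|L|\ge\sum_ix_i+\sum_ia_i\ge\big(\sqrt{a_0}+\sqrt{a_1}+\sqrt{a_2}\big)^2\ge\big(\sqrt{1-2p}+2\sqrt{q-p}\big)^2.$$
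This is the required inequality.

(c) Take $w$ from (4) and put $q=P(H)$. If $q\ge1-\gamma_k$, let $L'=L$. Otherwise, let $L'=L\cap\{w^Tz\ge-t\}$, with $t>0$ chosen so that $|L'|=q/(1-\gamma_k)$.

In both cases, $\{w^Tz\ge0\}$ contains at least the fraction $1-\gamma_k$ of $L'$. By (G), it contains the centroid of $L'$. Some $H_i$ then contains this centroid, and (G) gives $p\ge\gamma_k|L'|$.

In the second case this says that $q\le(1/\gamma_k-1)p$. In the first case it says that $p\ge\gamma_k$, and (1) gives $q\le1-p\le(1/\gamma_k-1)p$. ∎

### A.5. Proof of Theorem 3.2

In each example we find a halfspace $\{u^Tx>c\}$ that misses $D(p)$. The tangent halfspace with outer normal $u$ contains it, and so has at least its probability.

(a) Let $x_0,\dots,x_d$ be barycentric coordinates. For $1\le i\le d$, put
$$A_i(x)=\frac{x_0}{d\lambda}+\sum_{j\ne0,i}\frac{x_j}{1-\lambda}.$$
The halfspace $\{A_i\le1\}$ cuts off a simplex at the $i$-th vertex. One of its edges at that vertex is scaled by $d\lambda$, and the other $d-1$ are scaled by $1-\lambda$. Its probability is therefore $p$, and every point with $A_i<1$ has depth less than $p$. Moreover,
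$$\sum_{i=1}^dA_i(x)=\frac{x_0}{\lambda}+(d-1)\frac{1-x_0}{1-\lambda}<d\qquad\text{when }x_0<\lambda.$$
Thus $D(p)$ misses $\{x_0<\lambda\}$, which has probability $1-(1-\lambda)^d$.

As $\lambda$ increases from $0$ to $1/(d+1)$, the level $p$ increases from $0$ to $\gamma_d$. Hence $p<p^*$ by (G). Finally, put $a=d\lambda$, so that $a\le ep$. Uniformly in $d$,
$$p=a-\frac{d-1}{d}a^2+O(a^3),\qquad 1-(1-\lambda)^d=a-\frac{d-1}{2d}a^2+O(a^3).$$
This proves (2).

(b) Let $X=(E_1,\dots,E_d)/T$, where the $E_i$ are standard exponential, $T$ is gamma with shape $\alpha$ and scale one, and all are independent. The density of $X$ is proportional to $(1+\sum x_i)^{-(d+\alpha)}$ on the positive orthant.

Choose $t$ so that $p=\Pr[X_i\ge t]=(1+t)^{-\alpha}$. Then $D(p)$ misses every set $\{x_i>t\}$, and hence misses $\{\sum x_i>dt\}$. Let $\bar E$ be the average of the $E_i$. The probability $\Pr[T\le s]$ is bounded by $s^\alpha/\Gamma(1+\alpha)$ and is asymptotic to it as $s\to0$. By dominated convergence,
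$$\frac{\Pr[\sum X_i>dt]}{p}=\frac{\Pr[T<\bar E/t]}{\Pr[T\le E_1/t]}\longrightarrow\frac{\mathbb E\,\bar E^{\alpha}}{\mathbb E\,E_1^{\alpha}}\qquad(p\to0).$$
The limit exceeds one, because $s\mapsto s^\alpha$ is strictly concave.

(c) By Lemma A.1, $H$ is covered by at most $k$ halfspaces of probability $p$. This gives the upper bound.

For the example, fix $0<r<p<1/(d+1)$, so that $p<p^*$, and let
$$P=(1-dr)\,\mathcal N(0,\sigma^2I)+r\sum_{i=1}^d\mathcal N(e_i,\sigma^2I).$$
As $\sigma\to0$, each halfspace $\{x_i\ge1/(2d)\}$ has probability tending to $r<p$. For small $\sigma$, the contour $D(p)$ therefore misses $\{\sum x_i>1/2\}$. The probability of this halfspace tends to $dr$, and $r$ can be taken arbitrarily close to $p$. ∎
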